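\documentclass[11pt,reqno]{amsart}

\usepackage{amssymb}
\usepackage[english]{babel}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}[subsection]{Theorem}
\newtheorem{lemma}[subsection]{Lemma}
\newtheorem{definition}[subsection]{Definition}
\newtheorem{proposition}[subsection]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[subsection]{Remark}

\begin{document}

\title[An elementary proof of a Fenchel-Moreau theorem]
{An elementary proof of the Fenchel-Moreau theorem for $\bar L^0$-valued functions}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Drapeau, Jamneshan and Kupper showed that, for a dual pair $(X,Y)$ of Banach spaces, a proper convex function $f\colon X\to\bar L^0$ is stably lower semi-continuous exactly when it coincides with its biconjugate with respect to $L^0(Y)$.
We give a short self-contained proof.
It needs no extension of $f$ to $L^0(X)$, no separation theorem and no conditional functional analysis.
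The dual elements are built from finitely many multipliers, each of which is an explicit essential supremum.
\end{abstract}

\maketitle

\section{Introduction}

This article gives a direct proof of a vector duality theorem of Drapeau, Jamneshan and Kupper \cite[Theorem 3.2]{DJK}.
Fix a dual pair $(X,Y,\langle\cdot,\cdot\rangle)$ of Banach spaces, and write $\bar L^0$ and $L^0(Y)$ for the extended real-valued measurable functions and the $Y$-valued strongly measurable functions on a $\sigma$-finite measure space.
The theorem states that a proper convex function $f\colon X\to\bar L^0$ satisfies
\begin{equation}\label{eq:intro}
f(x)=\sup_{y\in L^0(Y)}\{\langle x,y\rangle-f^\ast(y)\},\quad x\in X,
\end{equation}
if and only if it is stably lower semi-continuous.
Here $f^\ast(y)=\sup_{x\in X}\{\langle x,y\rangle-f(x)\}$, and suprema are essential suprema.

Our starting point is that \eqref{eq:intro} can fail only by failing at one point $x_0$ on a set of positive measure, and that we are free to shrink this set.
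Let $a<f(x_0)$ there.
Lower semi-continuity and convexity provide a smaller set $B$ of positive measure and finitely many $y_1,\dots,y_n\in L^0(Y)$ such that
\begin{equation}\label{eq:idea}
f(x)\ge a-\sum_{i=1}^n|\langle x-x_0,y_i\rangle|\quad\text{on $B$, for all }x\in X.
\end{equation}
We then replace the terms $-|\langle x-x_0,y_i\rangle|$, one at a time, by terms $\lambda_i\langle x-x_0,y_i\rangle$ with $\lambda_i\in L^0$, without destroying the inequality.
After $n$ steps the right-hand side is an affine minorant of $f$ on $B$ with value $a$ at $x_0$.
Its slope $\sum_i\lambda_iy_i$ lies in $L^0(Y)$ by construction, so no dual space has to be identified.

The two earlier proofs known to us, in \cite{DJK} and in its precursor \cite{DJK16}, take a longer route.
They extend $f$ to a lower semi-continuous $L^0$-convex function on $L^0(X)$ and show that $L^0(X)$ and $L^0(Y)$ form a conditional dual pair.
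They then invoke the conditional description of the weak dual and a Fenchel-Moreau theorem for $L^0$-modules.
For the latter results see \cite{FKV,GZZ,JZ}, and \cite{AZ} for a Boolean-valued approach.
None of these steps is needed here; the only outside fact we use is the existence of essential suprema.
In fact, the convex case of the extension theorem and the conditional Fenchel-Moreau theorem for this pair come out as by-products (Remark \ref{r:extension}).

The outline of our argument is that of Simons' proof of the scalar Fenchel-Moreau theorem \cite[Theorem 10.1]{Simons09}, and the estimate in Step 2 of the proof of Theorem \ref{t:main} is taken from there.
Simons concludes with his Hahn-Banach-Lagrange theorem \cite{Simons07}.
In its place we use Lemma \ref{l:multiplier}, which adapts the one-dimensional step in the classical proof of the Hahn-Banach theorem and of Kantorovich's vector-valued version.
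Induction on the number of functionals is familiar from algebraic proofs of the Farkas lemma \cite{Bartl}; for operator versions of that lemma, see \cite{Kutateladze}.
What we add is the reduction of stable lower semi-continuity to finitely many functionals on a set of positive measure, and the observation that the multipliers can then be written down from the values of $f$ on $X$ alone.
For applications of \eqref{eq:intro} to vector optimization, see \cite{GJ}.

Section \ref{s:local} recalls the definitions and carries out the reduction.
Section \ref{s:main} constructs the multipliers and proves the duality theorem.

\section{Localization of stable lower semi-continuous functions}\label{s:local}

\subsection{Preliminaries}
Fix a $\sigma$-finite measure space $(\Omega,\mathcal F,\mu)$.
We write $L^0$, $L^0_{++}$ and $\bar L^0$ for the measurable functions with values in $\mathbb R$, $(0,\infty)$ and $[-\infty,+\infty]$, respectively.
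Functions and sets are taken modulo null sets, and ``on $A$'' means almost everywhere on $A$.
In a statement made for all $x\in X$, the exceptional null set may depend on $x$.
We use the existence of essential suprema in two standard forms, see \cite[Appendix A.5]{FS}.
\begin{itemize}
\item[(a)] A nonempty subset of $\bar L^0$ has a supremum and an infimum for the almost everywhere order. These are denoted by $\sup$ and $\inf$.
\item[(b)] A nonempty family in $\mathcal F$ has a countable subfamily whose union contains each member of the family up to a null set. This union is called the \emph{essential union} of the family.
\end{itemize}

The following terminology is from \cite{DJK}.
Partitions are countable and measurable.
For a set $Z$, the space $L^0_s(Z)$ consists of the \emph{step functions} $\sum_kz_k1_{A_k}$, equal to $z_k\in Z$ on the piece $A_k$ of a partition of $\Omega$.
If $Z$ is a directed set, then so is $L^0_s(Z)$ under the almost everywhere order.
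A nonempty set $I$ of functions on $\Omega$ is \emph{stable} if it contains $\sum_ki_k1_{A_k}$ whenever all $i_k\in I$ and $(A_k)$ is a partition.
A family $(h_i)_{i\in I}$ of functions on $\Omega$ is \emph{stable} if $I$ is stable and
\[
h_{\sum_ki_k1_{A_k}}=\sum_kh_{i_k}1_{A_k}
\]
for all such $(i_k)$ and $(A_k)$.
A \emph{stable net} is a net which is a stable family, its indices being functions with values in a directed set.
A \emph{stable finite family} $(h_m)_{1\le m\le n}$ is a stable family with index set $\{m\in L^0_s(\mathbb N)\colon 1\le m\le n\}$, where $n\in L^0_s(\mathbb N)$.

\subsection{Stable lower semi-continuity}
From now on $(X,Y,\langle\cdot,\cdot\rangle)$ is a dual pair of real Banach spaces with $|\langle x,y\rangle|\le\|x\|\|y\|$.
In \cite{DJK} the closed unit balls are also required to be weakly closed, which we shall not need.
On the spaces $L^0(X)$ and $L^0(Y)$ of strongly measurable functions, the formula $\langle x,y\rangle(\omega):=\langle x(\omega),y(\omega)\rangle$ defines an $L^0$-bilinear pairing with values in $L^0$.
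Elements of $X$ are regarded as constant functions.

The stable weak topology $\sigma_s$ on $L^0(X)$ has, at a point $x$, the basic neighborhoods
\begin{equation}\label{eq:nbhd}
\{z\in L^0(X)\colon|\langle z-x,y_m\rangle|\le r\text{ for all }1\le m\le n\},
\end{equation}
where $r\in L^0_{++}$ and $(y_m)_{1\le m\le n}$ is a stable finite family in $L^0(Y)$.
For $f\colon X\to\bar L^0$ we define $f_s\colon L^0_s(X)\to\bar L^0$ by $f_s(\sum_kx_k1_{A_k}):=\sum_kf(x_k)1_{A_k}$.

\begin{definition}
Let $f\colon X\to\bar L^0$. We say that $f$ is
\begin{itemize}
\item[(i)] \emph{$\sigma_s$-lower semi-continuous} if
\[
f(x)\le\liminf_\alpha f_s(z_\alpha):=\sup_\beta\inf_{\alpha\ge\beta}f_s(z_\alpha)
\]
whenever a stable net $(z_\alpha)$ in $L^0_s(X)$ converges in $\sigma_s$ to $x\in X$;
\item[(ii)] \emph{convex} if $f(x)>-\infty$ and $f(tx+(1-t)z)\le tf(x)+(1-t)f(z)$ for all $x,z\in X$ and all real $t\in(0,1)$;
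\item[(iii)] \emph{proper convex} if it is convex and $f(x_1)\in L^0$ for some $x_1\in X$.
\end{itemize}
\end{definition}

\subsection{Localization result}
Let $D$ be the set of nonempty finite subsets of $L^0(Y)$, directed by inclusion.
For $N\in D$, put
\[
p_N(x):=\sum_{y\in N}|\langle x,y\rangle|,\quad x\in L^0(X).
\]
Lower semi-continuity enters the proof of the dual representation only through the next statement.

\begin{proposition}\label{p:local}
Let $f\colon X\to\bar L^0$ be $\sigma_s$-lower semi-continuous, $x_0\in X$ and $a\in L^0$.
Suppose that $a<f(x_0)$ on a set $A$ of positive measure.
Then there are $N\in D$ and a set $B\subset A$ of positive measure such that, for all $x\in X$,
\[
f(x)\ge a\quad\text{on }B\cap\{p_N(x-x_0)\le1\}.
\]
\end{proposition}

\begin{proof}
For $N\in D$, let $U_N$ be the essential union of the sets
\[
E_N(x):=A\cap\{f(x)<a\}\cap\{p_N(x-x_0)\le1\},\quad x\in X.
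\]
If $A\setminus U_N$ has positive measure for some $N$, we take it as $B$.

Assume instead that $U_N=A$ for every $N$.
For each $N$, by (b), we can split $A$ into countably many disjoint sets $C_j\subset E_N(v_j)$ with $v_j\in X$.
The step function $z_N:=x_01_{\Omega\setminus A}+\sum_jv_j1_{C_j}$ satisfies
\[
f_s(z_N)<a\quad\text{on }A,\qquad p_N(z_N-x_0)\le1\quad\text{on }\Omega.
\]
For $\alpha=\sum_lN_l1_{A_l}\in L^0_s(D)$, set $z_\alpha:=\sum_lz_{N_l}1_{A_l}$.
This is a stable net in $L^0_s(X)$, and $f_s(z_\alpha)<a$ on $A$ for all $\alpha$.

The net converges to $x_0$.
Indeed, given a neighborhood of $x_0$ of the form \eqref{eq:nbhd}, let
\[
M_k:=\{y_{j\wedge n}/r\colon j=1,\dots,k\}\in D,\qquad\beta:=\sum_kM_k1_{\{n=k\}}.
\]
Take $\alpha=\sum_lN_l1_{A_l}\ge\beta$ and $1\le m\le n$.
If the set $A_l\cap\{n=k\}\cap\{m=j\}$ is not null, then $j\le k$ and $M_k\subset N_l$.
On this set $y_m=y_{j\wedge n}$ by stability, so that
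\[
|\langle z_\alpha-x_0,y_m\rangle|\le r\,p_{N_l}(z_{N_l}-x_0)\le r.
\]
These sets partition $\Omega$, so $z_\alpha$ lies in the given neighborhood.
Lower semi-continuity now yields $f(x_0)\le a$ on $A$, contrary to the hypothesis.
\end{proof}

\section{Fenchel-Moreau type duality via measurable multipliers}\label{s:main}

We first show how to replace absolute values by multipliers.
The lemma involves no topology, and $X$ could be any real vector space.
A map $u\colon X\to L^0$ is \emph{affine} if $u-u(0)$ is linear over $\mathbb R$.

\begin{lemma}\label{l:multiplier}
Let $B\in\mathcal F$, let $g\colon X\to\bar L^0$ be convex, and let $u_1,\dots,u_n\colon X\to L^0$ be affine, where $n\in\mathbb N$.
If
\[
g(x)\ge-\sum_{i=1}^n|u_i(x)|\quad\text{on $B$, for all }x\in X,
\]
then there are $\lambda_1,\dots,\lambda_n\in L^0$ such that
\[
g(x)\ge\sum_{i=1}^n\lambda_iu_i(x)\quad\text{on $B$, for all }x\in X.
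\]
\end{lemma}

\begin{proof}
By restricting to $B$ we may assume that $B=\Omega$.
Consider first $n=1$, and write $u=u_1$.
We claim that, for all $x,z\in X$,
\begin{equation}\label{eq:slopes}
\frac{g(z)}{u(z)}\le\frac{g(x)}{u(x)}\quad\text{on }\{u(z)<0<u(x)\}.
\end{equation}
This is clear where $g(x)$ or $g(z)$ is infinite, so we work where both are finite.
For each rational $t\in(0,1)$, convexity and the hypothesis at the point $tx+(1-t)z$ give
\[
tg(x)+(1-t)g(z)\ge-|tu(x)+(1-t)u(z)|.
\]
Both sides are continuous in $t$.
Hence, outside a single null set, the inequality holds for all real $t\in(0,1)$.
At each remaining point of $\{u(z)<0<u(x)\}$, choose $t=-u(z)/(u(x)-u(z))$.
The right-hand side vanishes and we obtain $u(x)g(z)-u(z)g(x)\ge0$.
Division by $-u(x)u(z)>0$ gives \eqref{eq:slopes}.

Now define
\[
\ell(x):=\begin{cases}g(x)/u(x)&\text{on }\{u(x)<0\},\\-1&\text{elsewhere,}\end{cases}
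\qquad
h(x):=\begin{cases}g(x)/u(x)&\text{on }\{u(x)>0\},\\1&\text{elsewhere.}\end{cases}
\]
Since $g\ge-|u|$, we have $\ell\le1$ and $h\ge-1$.
Together with \eqref{eq:slopes}, this shows that $\ell(z)\le h(x)$ for all $x,z\in X$.
Therefore
\[
\lambda:=(-1)\vee\sup_{z\in X}\ell(z)
\]
satisfies $|\lambda|\le1$ and $\ell(x)\le\lambda\le h(x)$ for all $x\in X$.
The last two inequalities give $g(x)\ge\lambda u(x)$ on $\{u(x)\ne0\}$.
On $\{u(x)=0\}$ this is the hypothesis.

For $n>1$, apply the case just proved to the convex function $g+\sum_{i<n}|u_i|$ and to $u_n$.
This gives $\lambda_n\in L^0$ with $g-\lambda_nu_n\ge-\sum_{i<n}|u_i|$.
Since $g-\lambda_nu_n$ is convex, the lemma follows by induction.
\end{proof}

We can now prove the duality theorem of \cite{DJK}.

\begin{theorem}\label{t:main}
For a proper convex function $f\colon X\to\bar L^0$, define
\[
f^\ast(y):=\sup_{x\in X}\{\langle x,y\rangle-f(x)\},\quad y\in L^0(Y).
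\]
The function $f$ is $\sigma_s$-lower semi-continuous if and only if
\begin{equation}\label{eq:dual}
f(x)=\sup_{y\in L^0(Y)}\{\langle x,y\rangle-f^\ast(y)\}\quad\text{for all }x\in X.
\end{equation}
\end{theorem}

\begin{proof}
Denote the right-hand side of \eqref{eq:dual} by $f^{\ast\ast}(x)$.
By the definition of $f^\ast$, we have $f^{\ast\ast}\le f$.
Let $f$ be $\sigma_s$-lower semi-continuous, and assume that \eqref{eq:dual} fails at some $x_0\in X$.
Then there is a rational number $a$ such that
\[
A:=\{f^{\ast\ast}(x_0)<a<f(x_0)\}
\]
has positive measure.
Fix $x_1\in X$ with $f(x_1)\in L^0$.

\emph{Step 1.}
Apply Proposition \ref{p:local} to $x_0$, $a$ and $A$, which gives $N_0\in D$ and $B_0\subset A$.
Apply it again to $x_1$, $f(x_1)-1$ and $B_0$, which gives $N_1\in D$ and a set $B\subset B_0$ of positive measure.
Write $N:=N_0\cup N_1=\{y_1,\dots,y_n\}$ and $p:=p_N$.
Since $p\ge p_{N_0}$ and $p\ge p_{N_1}$, for all $x\in X$ we have
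\begin{align}
f(x)&\ge a&&\text{on }B\cap\{p(x-x_0)\le1\},\label{eq:near0}\\
f(x)&\ge f(x_1)-1&&\text{on }B\cap\{p(x-x_1)\le1\}.\label{eq:near1}
\end{align}

\emph{Step 2.}
We combine these into a single bound.
Let $x\in X$ and $k\in\mathbb N$.
On $B\cap\{k-1\le p(x-x_1)<k\}$, inequality \eqref{eq:near1} and convexity give
\[
f(x_1)-1\le f\Big(x_1+\frac{x-x_1}{k}\Big)\le f(x_1)+\frac{f(x)-f(x_1)}{k},
\]
whence $f(x)\ge f(x_1)-k\ge f(x_1)-1-p(x-x_1)$.
These sets cover $B$ as $k$ varies.
With $b:=|a-f(x_1)|+1+p(x_0-x_1)\in L^0_{++}$, the triangle inequality for $p$ therefore yields
\[
f(x)\ge a-b-p(x-x_0)\quad\text{on }B.
\]
Using this where $p(x-x_0)>1$, and \eqref{eq:near0} where $p(x-x_0)\le1$, we arrive at
\begin{equation}\label{eq:penalty}
f(x)-a\ge-(1+b)\,p(x-x_0)\quad\text{on $B$, for all }x\in X.
\end{equation}

\emph{Step 3.}
By \eqref{eq:penalty}, Lemma \ref{l:multiplier} applies to $g:=f-a$ and $u_i(x):=(1+b)\langle x-x_0,y_i\rangle$.
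With the resulting multipliers, put $y:=(1+b)\sum_{i=1}^n\lambda_iy_i\in L^0(Y)$.
Then
\[
f(x)-a\ge\langle x-x_0,y\rangle\quad\text{on $B$, for all }x\in X.
\]
Thus $f^\ast(y)\le\langle x_0,y\rangle-a$ on $B$, and so $f^{\ast\ast}(x_0)\ge a$ on $B$.
This is impossible, because $B\subset A$ has positive measure.
Hence \eqref{eq:dual} holds.

For the converse, assume \eqref{eq:dual}.
Let $(z_\alpha)$ be a stable net in $L^0_s(X)$ with limit $x\in X$, and let $y\in L^0(Y)$.
For every real $\varepsilon>0$ we eventually have $|\langle z_\alpha-x,y\rangle|\le\varepsilon$, so $\liminf_\alpha\langle z_\alpha,y\rangle\ge\langle x,y\rangle$.
Also $f_s(z_\alpha)\ge\langle z_\alpha,y\rangle-f^\ast(y)$, as one sees on each set where $z_\alpha$ is constant.
Consequently
\[
\liminf_\alpha f_s(z_\alpha)\ge\langle x,y\rangle-f^\ast(y).
\]
The supremum of the right-hand side over $y$ is $f(x)$, which completes the proof.
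\end{proof}

\begin{remark}
In \cite{DJK}, convergence of a stable net is also described by requiring $\langle z_\alpha-x,y\rangle\to0$ almost everywhere, in the sense of order convergence, for each $y\in L^0(Y)$.
Our proof applies equally to this description.
The net in Proposition \ref{p:local} converges in both senses, and the converse implication uses only $\liminf_\alpha\langle z_\alpha,y\rangle\ge\langle x,y\rangle$.
The norms serve only to make $L^0(X)$, $L^0(Y)$ and their pairing well defined.
\end{remark}

\begin{remark}\label{r:extension}
Two intermediate results of \cite{DJK} can now be recovered.

First, let $G\colon L^0(X)\to\bar L^0$ be proper convex, lower semi-continuous along stable nets in $L^0(X)$, and stable in the sense that $G(\sum_kx_k1_{A_k})=\sum_kG(x_k)1_{A_k}$.
The proofs above apply word for word with $L^0(X)$ in place of both $X$ and $L^0_s(X)$, and with $G$ in place of both $f$ and $f_s$.
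They give the conditional Fenchel-Moreau representation
\[
G(x)=\sup_{y\in L^0(Y)}\{\langle x,y\rangle-G^\ast(y)\},\qquad
G^\ast(y):=\sup_{x\in L^0(X)}\{\langle x,y\rangle-G(x)\}.
\]

Second, let $f\colon X\to\bar L^0$ be proper convex and $\sigma_s$-lower semi-continuous, and put
\[
F(x):=\sup_{y\in L^0(Y)}\{\langle x,y\rangle-f^\ast(y)\},\quad x\in L^0(X).
\]
By Theorem \ref{t:main}, $F$ extends $f$.
If $F(x)=-\infty$ on a set $A$, then $f^\ast(y)=+\infty$ on $A$ for all $y$, so $f(x_1)=-\infty$ on $A$ and $A$ is null.
Moreover, $F$ is stable, convex with coefficients in $L^0$, and $\sigma_s$-lower semi-continuous, since these properties pass from the functions $\langle\cdot,y\rangle-f^\ast(y)$ to their supremum.
This is the convex case of \cite[Theorem 2.9]{DJK}.
Finally, if a function $G$ as above extends $f$, then $G^\ast\ge f^\ast$ and hence $G\le F$.
So $F$ is the largest such extension.
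\end{remark}

\end{document}
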